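\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{asmp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\mathbf{1}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\tp}{\mathrm{T}}
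\newcommand{\ls}{\ell_{\mathrm{s}}}
\newcommand{\ld}{\ell_{\mathrm{d}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\title{\bf Sharp Thresholds for Learning Communities from\\ One Equilibrium of Nonlinear Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when $k$-means, applied to one equilibrium of a saturated opinion dynamics, recovers the two communities of a stochastic block model. Xing, Bizyaeva, and Johansson gave conditions for almost exact recovery when the attention parameter is close to its bifurcation value. We obtain sharp conditions, also far from the bifurcation. For negative influence on the disassortative symmetric model, the algorithm labels every agent correctly down to the information-theoretic threshold of the fully observed graph, simultaneously for all attention values on the bifurcating branch. For positive influence and comparable, well-connected communities, almost exact recovery holds if and only if the gap between the expected degrees dominates their square root. At logarithmic degree we compute the threshold for exact recovery, and show that large attention always destroys it. In the symmetric model with positive influence, the accuracy tends to $1/2$ at every attention value, provided that links between the communities are not too rare. For dense graphs this last condition is sharp.
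\end{abstract}

\section{Introduction}

The links of a social network are often hidden, while the opinions formed over it can be measured. This has motivated methods that infer communities from the states of a dynamical process~\cite{wai,schaub}. Linear averaging ends in a consensus, so its final state is useless for this purpose. Saturated interactions, by contrast, sustain equilibria in which opinions depend on the position of agents in the network~\cite{bfl}. Such an equilibrium consists of one number per agent, distorted by the nonlinearity. It is therefore natural to ask how much is lost by clustering these numbers in place of the graph, and how the loss depends on the strength of the nonlinearity.

\subsection{Related Work}
When the graph of a two-community symmetric stochastic block model (SBM) is observed, the limits of recovery are known. The thresholds for exact and almost exact recovery are given in~\cite{abh,mns}, and the minimax error exponent in~\cite{zz}. The paper~\cite{afwz} shows by a leave-one-out argument that an adjacency eigenvector attains the exact recovery threshold. Classification from degrees alone is studied in~\cite{cdr}.

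Detection from an equilibrium of the model of~\cite{bfl} was introduced by Xing, Bizyaeva, and Johansson~\cite{xbj}, whose Theorem~1 is the closest earlier result. It assumes link probabilities $\omega(\log n/n)$ and attention close to the bifurcation value, and has three parts. Part~(i.a) gives almost exact recovery under positive influence in a leader--follower SBM. Part~(i.b) excludes almost exact recovery under positive influence in the symmetric SBM, if links across communities are more than three times as likely as links within them. Part~(ii) gives almost exact recovery under negative influence in the disassortative symmetric SBM. The assortative case of~(i.b) and the effect of larger attention are examined there by simulation only.

The later papers~\cite{xbj26,xbsj26} approximate the equilibria by those of a graphon model, in mean square and node by node, respectively. Both concern positive influence near the bifurcation, and leave negative influence open. The papers~\cite{cou1,cou2} use saturated dynamics to prune edges in a decentralized way, and~\cite{cou2} proves separation from suitable initial opinions. For a related model on signed graphs,~\cite{fa} shows that there are exactly three equilibria between the first two bifurcations of the origin. To our knowledge, no sharp recovery threshold was known for equilibria away from the bifurcation.

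\subsection{Contributions}
We keep the algorithm of~\cite{xbj} and strengthen the three parts of its main theorem.

The strongest result concerns negative influence (Theorem~\ref{thm:neg}). Above the exact recovery threshold of the SBM, the bifurcating branch continues to infinite attention with no further bifurcation, and $k$-means makes no error anywhere on it. Below that threshold, on an explicit attention interval, almost every trajectory ends at an equilibrium whose clustering error has the exponent of~\cite{zz}.

For positive influence (Theorem~\ref{thm:pos}), we give a necessary and sufficient degree condition for almost exact recovery, and an explicit threshold for exact recovery. In the symmetric SBM we remove the ratio condition of~\cite{xbj} and show that the algorithm is asymptotically no better than guessing. This failure is not universal: if a dense symmetric SBM has very few links across communities, the algorithm succeeds. In the leader--follower SBM we prove exact recovery.

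The main tool is an entrywise estimate that is uniform over a family of nonlinear fixed point equations (Lemma~\ref{lem:loo}). It replaces the local bifurcation analysis.

\subsection{Outline}
The model is recalled in Section~\ref{sec:prel}, and the question is posed in Section~\ref{sec:prob}. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:conc} lists what remains open. The proofs are in the Appendix.

\medskip\noindent\textbf{\emph{Notation.}}
Vectors are boldface, $\bl$ is the all-one vector, and $\bl_S$ is the indicator vector of a set $S$. Scalar functions act on vectors entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm, and $t_+=\max\{t,0\}$. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. The letters $C,c'$ denote positive constants that may change from line to line. A quantity is $O_{\PP}(1)$ (or $o_{\PP}(1)$) if its modulus is bounded by a function of the graph alone that is tight (or tends to zero in probability).

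\section{Preliminaries}\label{sec:prel}

\subsection{Nonlinear Opinion Dynamics}
Let $A$ be the adjacency matrix of a simple undirected graph on $\V=\{1,\dots,n\}$ with at least one edge. The opinions follow
\begin{equation}\label{eq:model}
\dot\bx=-d\bx+u\tanh(\alpha\bx+\gamma A\bx).
\end{equation}
The damping $d>0$ and the self weight $\alpha\ge0$ are fixed, $u>0$ is the attention, and $\gamma\ne0$ is the influence weight. The origin loses stability at $u_1=d/(\alpha+\gamma\lambda_{\max}(A))$ if $\gamma>0$, and at $u_2=d/(\alpha+\gamma\lambda_{\min}(A))$ if $\gamma<0$~\cite{bmfl}. For $|s|<1$ put
\[
q(s)=\frac du\,\frac{\artanh s}{s}-\alpha,\qquad p(s)=sq(s),
\]
with $q(0)=d/u-\alpha$. The function $q$ is even and strictly increasing on $[0,1)$. In the variable $\by=(d/u)\bx$, the model reads $\dot\by=d(T(\by)-\by)$ with $T(\by)=\tanh(\frac ud(\alpha\by+\gamma A\by))$. Its equilibria are the solutions in $(-1,1)^n$ of
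\begin{equation}\label{eq:eq}
q(y_i)\,y_i=\gamma(A\by)_i,\qquad i\in\V.
\end{equation}
The following facts are standard.

\begin{prop}\label{prop:branch}
As $u$ decreases to $u_1$ (to $u_2$ if $\gamma<0$), all equilibria tend to $\bo$. If $\gamma>0$ and the graph is connected, then for each $u>u_1$ there is exactly one equilibrium $\bx^+(u)$ with positive entries. Its direction tends to the Perron vector of $A$ as $u\downarrow u_1$.
\end{prop}
\begin{proof}
At the threshold $q(0)=\lambda_{\max}(\gamma A)$, so \eqref{eq:eq} gives $\sum_iq(y_i)y_i^2\le q(0)\|\by\|^2$, which forces $\by=\bo$. The first claim follows by compactness, and limits of $\by/\|\by\|$ are top eigenvectors of $\gamma A$. For existence, iterate the monotone map $T$ from a small multiple of the Perron vector. If $\by,\by'$ are positive equilibria and $\max_j y_j'/y_j>1$ is attained at $i$, then \eqref{eq:eq} gives $q(y_i')\le q(y_i)$, a contradiction.
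\end{proof}

\subsection{Stochastic Block Model}
\begin{defn}[SBM]
The agents form two communities $\V_1,\V_2$ of sizes $n_1,n_2$, and $\cC_i=k$ for $i\in\V_k$. Each pair $\{i,j\}$ is an edge, independently, with probability $\ell_{\cC_i\cC_j}$, where $\ell_{12}=\ell_{21}$. The model is \emph{symmetric} (SSBM) if $n_1=n_2$ and $\ell_{11}=\ell_{22}$. We then write $\ls=\ell_{11}$ and $\ld=\ell_{12}$.
\end{defn}

Let $\Delta$ be the largest expected degree. Put $\Delta_k=\ell_{k1}n_1+\ell_{k2}n_2$, which is within one of the expected degree in $\V_k$. Let $\sigma_i=1$ on $\V_1$ and $\sigma_i=-1$ on $\V_2$. In the two assumptions below, $c>0$ is any fixed constant.

\begin{asmp}\label{as:1}
$n_1,n_2\ge cn$, all $\ell_{kl}\le1-c$, and $\Delta\ge c\log n$.
\end{asmp}
\begin{asmp}\label{as:2}
$\min\{\Delta_1,\Delta_2\}\ge\max\{(1+c)\log n,\,c\Delta\}$, and the graph is connected w.h.p.
\end{asmp}

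Let $\bar A_{ij}=\ell_{\cC_i\cC_j}$ for all $i,j$, including $i=j$, and $W=A-\bar A$. By \cite[Theorem~5.2]{lr}, a graph with independent edges of probability at most $b/n$, where $b\ge c\log n$, has $\|A-\EE A\|\le C\sqrt b$ w.h.p. Under Assumption~\ref{as:1} there is thus a constant $C_0=C_0(c)$ such that w.h.p.
\begin{equation}\label{eq:W}
\|W\|\le w:=C_0\sqrt\Delta .
\end{equation}

\begin{defn}
The error $\Err$ of an estimated partition is the fraction of mislabeled agents, minimized over the two namings of its parts. Its accuracy is $1-\Err$. Recovery is \emph{almost exact} if $\Err=o(1)$ w.h.p., and \emph{exact} if $\Err=0$ w.h.p.
\end{defn}

\section{Problem Formulation}\label{sec:prob}
As in~\cite{xbj}, a graph is drawn from the SBM, the influence weight is $\gamma=\pm1/\Delta$, and one equilibrium of~\eqref{eq:model} is observed without noise. The observer knows neither the graph nor the parameters.

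\medskip\noindent\textbf{Problem.} Find the link probabilities and attention values for which clustering this equilibrium gives almost exact or exact recovery.

\section{Detection Algorithm and Main Results}\label{sec:main}
We analyze Algorithm~\ref{alg}, which is taken from~\cite{xbj}. Here $k$-means refers to a global minimizer. For scalar data it cuts the line midway between the two centers, so it can be computed by sorting. It is not affected by rescaling the data.

\begin{algorithm}[h]
\caption{(Clustering one equilibrium~\cite{xbj})}\label{alg}
\textbf{Input:} A nonzero equilibrium $\bx$ of~\eqref{eq:model}.\quad\textbf{Output:} A partition of $\V$.
\begin{algorithmic}[1]
\STATE Find a vector $\hat\bx$ with at most two distinct entries that minimizes $\|\hat\bx-\bx\|$.
\STATE Return the level sets of $\hat\bx$.
\end{algorithmic}
\end{algorithm}

\subsection{Detection under Positive Influence}

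\begin{thm}\label{thm:pos}
Let $\gamma=1/\Delta$ and apply Algorithm~\ref{alg} to $\bx^+(u)$. In parts (i)--(iii), suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Degree criterion.
\begin{enumerate}[label=(i.\alph*)]
\item If $|\Delta_1-\Delta_2|=\omega(\sqrt\Delta)$, then for each fixed $U$ there is $C$ such that w.h.p.\ $\Err\le C\Delta/(\Delta_1-\Delta_2)^2$ for all $u\in(u_1,U]$.
\item If $|\Delta_1-\Delta_2|=O(\sqrt\Delta)$ and $n\ell_{12}=\Theta(\Delta)$, then w.h.p.\ $\Err\ge c'$ for all $u>u_1$.
\end{enumerate}
\item The SSBM.
\begin{enumerate}[label=(ii.\alph*)]
\item If $\ld=\omega(\sqrt{\ls/n})$, then w.h.p.\ $\Err=\frac12-o(1)$ uniformly in $u>u_1$.
\item If $\ls$ is constant and $\ld=o(n^{-1/2})$, then w.h.p.\ there is $u'>u_1$ such that $\Err=o(1)$ uniformly in $u\in(u_1,u')$.
\end{enumerate}
\item Exact recovery threshold. Let $n_k/n\to\pi_k$ and $\ell_{kl}=\theta_{kl}\log n/n$ with constants $\theta_{kl}>0$. Suppose that $\kappa_k=\sum_l\theta_{kl}\pi_l$ satisfy $\kappa_1>\kappa_2$. Put $B_{kl}=\theta_{kl}\pi_l/\kappa_1$ and fix $u>d/(\alpha+\lambda_{\max}(B))$. Let $\bm\mu\in(0,1)^2$ be the unique solution of $p(\bm\mu)=B\bm\mu$, and define
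\[
t^*=\kappa_1\,p\Big(\frac{\mu_1+\mu_2}2\Big),\qquad
J(u)=\min_{k=1,2}\ \sup_{s\in\RR}\Big\{st^*-\sum_l\theta_{kl}\pi_l(e^{s\mu_l}-1)\Big\}.
\]
If $J(u)>1$, recovery is exact. If $J(u)<1$, then w.h.p.\ $n^{1-J(u)+o(1)}$ agents are mislabeled. Moreover, $J(u)=O(u^{-2})$ as $u\to\infty$.
\item Leaders and followers. Let $\alpha>0$, $\ell_{kl}=\omega(\log n/n)$, $n_2=o(n_1)$, $\ell_{11}n_1=\Theta(\ell_{22}n_2)$, and $\ell_{12}=\Theta(\sqrt{\ell_{11}\ell_{22}})$. Put $\bar u_1=d/(\alpha+\gamma\lambda_{\max}(\EE A))$. For any fixed $0<a<b$, w.h.p.\ $\Err=0$ for all $u\in[\bar u_1+a,\bar u_1+b]$.
\end{enumerate}
\end{thm}

\begin{rmk}
Part~(ii.a) covers every fixed ratio $\ld/\ls$. In comparison, \cite[Theorem~1(i.b)]{xbj} needs a ratio above $3$ and $u$ near the threshold, and only excludes accuracy tending to one. Part~(ii.b) shows that the condition in (ii.a) has the right order for dense graphs. Part~(iii) quantifies a loss of accuracy at large attention, an effect seen in the simulations of~\cite{xbj}. Part~(iv) has the graph hypotheses of \cite[Theorem~1(i.a)]{xbj}. Since $n_2=o(n)$ there, even a constant labeling is almost exact, whereas exact recovery identifies the leaders.
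\end{rmk}

\noindent\emph{Proof Sketch:}
At a positive equilibrium, each opinion is one and the same concave increasing function of the sum of the neighbors' opinions. Concavity bounds the difference between the two community means, uniformly in $u$. Comparing this difference with the fluctuation of the degrees gives (i) and (ii). Parts (iii) and (iv) need control of every agent. See Appendix~\ref{app:pos}.

\subsection{Detection under Negative Influence}
For the SSBM define
\[
\cI=-n\log\Big(\sqrt{\ls\ld}+\sqrt{(1-\ls)(1-\ld)}\Big),\qquad
u^\dagger=\frac{d}{\alpha+2C_0/\sqrt\Delta}.
\]
Under Assumption~\ref{as:1}, $\cI=\Theta(n(\ld-\ls)^2/(\ld+\ls))$. The value $u^\dagger$ tends to $d/\alpha$, and to infinity if $\alpha=0$.

\begin{thm}\label{thm:neg}
Let $\gamma=-1/\Delta$. Consider an SSBM with $\ls<\ld$ that satisfies Assumption~\ref{as:1}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
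\item If $\cI\to\infty$, then w.h.p.\ $u_2<u^\dagger$, and the following holds for all $u\in(u_2,u^\dagger]$. There are exactly three equilibria, $\bo$ and $\pm\bx^-(u)$. Almost every trajectory converges to one of $\pm\bx^-(u)$. Algorithm~\ref{alg} applied to either of them satisfies, uniformly in $u$,
\[
\Err\le\exp\big(-(1-o(1))\,\cI\big).
\]
\item If $\liminf\cI/\log n>1$, then w.h.p.\ $\pm\bx^-(u)$ extend to smooth curves of equilibria on all of $(u_2,\infty)$, along which the Jacobian has only negative eigenvalues. Algorithm~\ref{alg} has $\Err=0$ at every point of these curves.
\end{enumerate}
\end{thm}

\begin{rmk}
Both conditions on $\cI$ are sharp, even for methods that see the whole graph (with labels assigned at random). Almost exact recovery is impossible unless $\cI\to\infty$~\cite{mns}, so this separation must also be understood in \cite[Theorem~1(ii)]{xbj}. If $\ls=a\log n/n$ and $\ld=b\log n/n$, the condition in~(ii) reads $(\sqrt b-\sqrt a)^2>2$, and exact recovery is impossible when $(\sqrt b-\sqrt a)^2<2$~\cite{abh,mns}. The exponent $\cI$ is the one in the minimax rate of~\cite{zz}. In the limit $u\downarrow u_2$ the equilibrium aligns with an eigenvector, for which results of this kind go back to~\cite{afwz}.
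\end{rmk}

\noindent\emph{Proof Sketch:}
We single out the equilibria at which all $q(y_i)$ exceed the noise level $2w/\Delta$. An energy estimate shows that each of them is nearly proportional to $\bs$. Lemma~\ref{lem:loo} then shows that the input of an agent is its margin (neighbors across minus neighbors within), up to a small error and a common shift. The shift is controlled by matching agents of the two communities that have similar margins. If all margins are positive, the defining inequality holds with room to spare, so the branch can never leave this class. See Appendix~\ref{app:neg}.

\medskip
Part~(ii) cannot be extended to all stable equilibria when $\alpha>0$. Suppose $\Delta=\omega(\log n)$, and fix $\bz\in\{\pm1\}^n$ with zero sum on each community. W.h.p.\ $\|A\bz\|_\infty=o(\Delta)$ and all degrees are at most $2\Delta$. On the cube $\|\by-\bz\|_\infty\le\min\{1,\alpha\}/10$ we then have $z_i(\alpha\by+\gamma A\by)_i\ge\alpha/2$. For large fixed $u$, the map $T$ is therefore a contraction of this cube. Its fixed point is a stable equilibrium, at which $\Err=1/2$ by Lemma~\ref{lem:km} applied to the partition given by $\bz$. Similar invariant sets appear in~\cite{cou2}.

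\section{Conclusion}\label{sec:conc}
Under negative influence, one equilibrium on the bifurcating branch has the same recovery thresholds as the whole disassortative graph. Under positive influence, clustering is governed mainly by degrees, and strong saturation is harmful. We have not treated the critical cases $\cI\sim\log n$ and $J(u)=1$, link probabilities tending to one, or the leader--follower model with $\alpha=0$ or $u-\bar u_1\to0$. The optimal condition in Theorem~\ref{thm:pos}(ii.a) for sparse graphs also remains open.

\appendix
\section*{Appendix}
\section{Auxiliary Results}

\begin{lem}\label{lem:km}
Let $\bv^0$ equal $a_k$ on $\V_k$, with $a=|a_1-a_2|>0$. Suppose $\|\bv-\bv^0\|\le\delta a\sqrt{\min\{n_1,n_2\}}$ with $\delta\le1/10$. Then $k$-means cuts the entries of $\bv$ within $2\delta a$ of $(a_1+a_2)/2$, and $\Err\le12\delta^2$.
\end{lem}
\begin{proof}
The minimizer satisfies $\|\hat\bv-\bv^0\|\le2\|\bv-\bv^0\|$. Hence each $\V_k$ contains an agent with $|\hat v_i-a_k|\le2\delta a$. These two values are distinct, so they are the two centers. An agent on the wrong side of the cut has $|v_i-v_i^0|\ge0.3a$, which gives the error bound.
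\end{proof}

\begin{lem}\label{lem:var}
If each $Z_i$ depends only on the edges at agent $i$, then $\Var\sum_iZ_i\le2\sum_i\Var Z_i$.
\end{lem}
\begin{proof}
Expand in the orthogonal basis of products of centered edge variables. Each nonconstant basis element occurs in at most two of the $Z_i$.
\end{proof}

Put $\tau=2w/\Delta$. Call a nonzero equilibrium $\by$ \emph{firm} if $q(y_i)\ge\tau$ for all $i$. Let $G:\RR\to(-1,1)$ be the inverse of $s\mapsto s\max\{q(s),\tau\}$. It is odd, strictly increasing, and $\tau^{-1}$-Lipschitz, and $G(t)/t$ is nonincreasing for $t>0$. A firm equilibrium satisfies $\by=G(\gamma A\by)$.

Let $D_a(\bz)=\|(|\bz|-a)_+\|$ be the distance from $\bz$ to $[-a,a]^n$. It is $1$-Lipschitz, and $D_{a+b}(\bz+\bz')\le D_a(\bz)+D_b(\bz')$. The next proof uses the leave-one-out method of~\cite{afwz,zb}. Uniformity comes from an entropy bound of the kind described in~\cite{oq}.

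\begin{lem}\label{lem:loo}
Suppose that Assumption~\ref{as:1} holds. Let $0<\lambda\le\Delta$ with $\rho:=\lambda^2/\Delta\to\infty$. Let $\mathcal F$ consist of all functions $f(t)=aG(bt+b')$, for any $u>0$ and $a,b,b'\in\RR$, that are $\lambda/(2w)$-Lipschitz and satisfy $|f(t)|\le2(1+|t|)$. Let $\bv^0\in[-1,1]^n$ and $\delta_n\to0$ be deterministic, and fix $\eps\in(0,1)$ and $K>0$. Then w.h.p.\ the following holds for all $f_1,f_2\in\mathcal F$ and all $\bv\in\RR^n$. If
\[
v_i=f_{\cC_i}\big((W\bv)_i/\lambda\big)\ \text{ for all }i,\qquad\|\bv-\bv^0\|\le\delta_n\sqrt n,
\]
then $D_\eps\big(W(\bv-\bv^0)/\lambda\big)\le\sqrt n\,e^{-K\rho}$.
\end{lem}
\begin{proof}
Put $\eta=e^{-(K+1)\rho}$, and note that $w/\lambda=C_0/\sqrt\rho\to0$.

\textbf{Step 1: a tail bound.} Let $\be$ be independent of row $i$ of $W$, with $\|\be\|_\infty\le M$ and $\|\be\|^2\le\delta n$. Put $Z=\sum_{j\ne i}W_{ij}e_j/\lambda$. Given $\be$, the variance of $\lambda Z$ is at most $C\delta\Delta$. Bennett's inequality gives
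\[
\PP\{|Z|\ge t\}\le2\exp\Big(-\frac{t\lambda}{2M}\log\Big(1+\frac{Mt\lambda}{C\delta\Delta}\Big)\Big)
\le2\exp\Big(-\frac{t\rho}{2M}\log\Big(1+\frac{Mt}{C\delta}\Big)\Big).
\]
The second inequality uses $\lambda/\Delta\le1$ and the concavity of the logarithm. Integrating over $t\ge a$,
\begin{equation}\label{eq:ben}
\EE(|Z|-a)_+^2\le4(\rho b)^{-2}e^{-\rho ab},\qquad b=\frac1{2M}\log\Big(1+\frac{Ma}{C\delta}\Big).
\end{equation}
Take $\be=\bv^0$, $M=\delta=1$, and $a$ large. Since $|W_{ii}|\le1$, Markov's inequality yields a constant $R\ge2$ such that w.h.p.
\begin{equation}\label{eq:R}
D_{R-1}(W\bv^0/\lambda)\le\eta\sqrt n .
\end{equation}

\textbf{Step 2: one pair of functions.} Fix $f_1,f_2\in\mathcal F$. Let $\tilde f_k$ be $f_k$ with its argument clipped to $[-R,R]$, so that $|\tilde f_k|\le M_0:=2(1+R)$. When $\|W\|\le w$, the map $\bz\mapsto(\tilde f_{\cC_i}((W\bz)_i/\lambda))_i$ is a $\frac12$-contraction. Call its fixed point $\tilde\bv$. Let $\Omega$ be the event that $\|W\|\le w$ and $\|\tilde\bv-\bv^0\|\le\delta_n'\sqrt n$, where $\delta_n'=\delta_n+32w/\lambda+4\eta\to0$.

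Let $W^{(i)}$ be $W$ with row and column $i$ set to zero, so $\|W^{(i)}\|\le\|W\|$. When $\|W^{(i)}\|\le w$, let $\tilde\bv^{(i)}$ be the corresponding fixed point. Treating coordinate $i$ separately, we have on $\Omega$
\[
\|\tilde\bv-\tilde\bv^{(i)}\|\le2M_0+\frac1{2w}\big(w\|\tilde\bv-\tilde\bv^{(i)}\|+wM_0\big),
\]
and hence $\|\tilde\bv-\tilde\bv^{(i)}\|\le5M_0$. Let $\be=\tilde\bv^{(i)}-\bv^0$ if this vector is defined and has norm at most $\delta_n'\sqrt n+5M_0$, and let $\be=\bo$ otherwise. It is independent of row $i$. On $\Omega$,
\[
|(W(\tilde\bv-\bv^0))_i|/\lambda\le|Z|+(5M_0w+M_0+1)/\lambda\le|Z|+\eps/2 .
\]
Apply \eqref{eq:ben} with $a=\eps/2$, $M=M_0+1$, and $\delta=o(1)$, so that $b\to\infty$. Uniformly in the pair,
\begin{equation}\label{eq:onepair}
\EE\big[D_\eps(W(\tilde\bv-\bv^0)/\lambda)^2;\,\Omega\big]\le ne^{-\omega(\rho)} .
\end{equation}

\textbf{Step 3: a net.} The real field with exponentiation is o-minimal~\cite{wilkie}, and a definable family of sets in an o-minimal structure has finite Vapnik--Chervonenkis dimension~\cite{lask}. This applies to the sets $\{(t,s):s<aG(bt+b')\}$ with parameters $a,b,b',u,\tau$. So their dimension is bounded independently of $n$.

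Take a grid covering $[-R,R]\times[-M_0,M_0]$ with horizontal mesh $\eta w/\lambda$ and vertical mesh $\eta$. It has $e^{O(\rho)}$ points. By the Sauer--Shelah lemma, the subgraphs of members of $\mathcal F$ have $e^{O(\rho)}$ traces on it. Choose one representative in $\mathcal F$ for each trace. By the Lipschitz bound, each $f\in\mathcal F$ is within $2\eta$ of its representative on $[-R,R]$. By \eqref{eq:onepair}, Markov's inequality, and a union bound, w.h.p.\ every pair of representatives for which $\Omega$ occurs satisfies $D_\eps(W(\tilde\bv-\bv^0)/\lambda)\le\eta\sqrt n$.

\textbf{Step 4: removing the clipping.} Assume this event, \eqref{eq:W}, and \eqref{eq:R}. Let $f_1,f_2,\bv$ be as in the statement. Since $|f_k(t)-\tilde f_k(t)|\le8|t|$, contraction gives
\[
\|\bv-\tilde\bv\|\le16\|W\bv\|/\lambda\le32w\sqrt n/\lambda.
\]
The fixed point of the clipped representatives is within $4\eta\sqrt n$ of $\tilde\bv$, so $\Omega$ occurs for that pair. Therefore $D_\eps(W(\tilde\bv-\bv^0)/\lambda)\le5\eta\sqrt n$. With \eqref{eq:R}, this gives $D_R(W\tilde\bv/\lambda)\le6\eta\sqrt n$. The unclipped map is also a $\frac12$-contraction, and it moves $\tilde\bv$ by at most $\frac\lambda{2w}D_R(W\tilde\bv/\lambda)$. Hence $\|W(\bv-\tilde\bv)\|/\lambda\le6\eta\sqrt n$, and $D_\eps(W(\bv-\bv^0)/\lambda)\le11\eta\sqrt n\le\sqrt ne^{-K\rho}$.
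\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

\subsection{Proof of (i) and (ii.a)}
We first derive estimates that hold for all $u>u_1$. Step~2 then proves (i.a), and Steps~3 and~4 prove (i.b) and (ii.a).

\textbf{Step 1: uniform estimates.} By Assumption~\ref{as:2} and the Chernoff bound, w.h.p.\ all degrees lie in $[c'\Delta,C\Delta]$. Assume this and \eqref{eq:W}. Let $\by$ be the positive equilibrium and $\bar y$ the mean of its entries. Put $\bv=\by/\bar y$ and $\bh=A\bv/\Delta$, so that $h_i=q(y_i)v_i$. Evaluate this identity at a smallest and at a largest entry. Since $q$ is increasing, we obtain
\begin{equation}\label{eq:q}
c'\le q(y_i)\le C\quad\text{for all }i .
\end{equation}
Thus $\by$ is firm, and $v_i=g(h_i)$ with $g(t)=G(\bar yt)/\bar y$. We only use $g$ on $[\min h_i,\max h_i]$, where $G(\bar yt)=p^{-1}(\bar yt)$. On the corresponding range $p$ is convex and $p'\ge q\ge c'$. So $g$ is increasing and concave, $g'\le C$, and $g(t)/t$ is decreasing.

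We also have $t|g''(t)|\le C$. Indeed, at $s=G(\bar yt)$ we have $p'=q+sq'$ and $sq'\ge\frac{2d}{3u}\frac{s^2}{1-s^2}$. Therefore
\[
t|g''(t)|=\frac1q\Big(\frac q{p'}\Big)^2\frac{sp''}{p'}
\le\frac1{c'}\min\Big\{1,\frac{3(1-s^2)\artanh s}{2s^3}\Big\}^2\frac3{1-s^2}\le C .
\]

Let $P$ be the orthogonal projection onto the vectors that are constant on each community. Let $m_k$ and $H_k$ be the means of $\bv$ and $\bh$ on $\V_k$. Since $\bar A\bv$ lies in the range of $P$,
\[
\|\bv-P\bv\|\le\|\bv-g(P\bh)\|\le C\|\bh-P\bh\|\le Cw\|\bv\|/\Delta .
\]
From $n_1m_1+n_2m_2=n$ we get $0<m_k\le1/c$. It follows that $\|\bv\|\le C\sqrt n$ and
\begin{equation}\label{eq:l2}
\|\bv-P\bv\|+\|\bh-P\bh\|\le C\sqrt{n/\Delta}.
\end{equation}

The gap $e_k=g(H_k)-m_k$ is the mean over $\V_k$ of $g(H_k)+g'(H_k)(h_i-H_k)-g(h_i)$. Each term lies between $0$ and $C|h_i-H_k|$. It is also at most $C(h_i-H_k)^2/H_k$: use the bound on $g''$ if $h_i\ge H_k/2$, and the preceding bound otherwise. So
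\begin{equation}\label{eq:gap}
0\le e_k\le C\min\{\Delta^{-1/2},(H_k\Delta)^{-1}\}.
\end{equation}

Put $\nu_k=\bl_{\V_k}^\tp W\bv/n_k$. Chebyshev's inequality gives $\bl_{\V_k}^\tp W\bl_{\V_l}=O_{\PP}(n)$, and \eqref{eq:l2} gives $\|W(\bv-P\bv)\|\le C\sqrt n$. Hence $\nu_k=O_{\PP}(1)$. Averaging $A\bv$ over each community,
\begin{equation}\label{eq:H}
\begin{aligned}
\Delta H_1&=\Delta_1m_1-\ell_{12}n_2(m_1-m_2)+\nu_1,\\
\Delta H_2&=\Delta_2m_2+\ell_{12}n_1(m_1-m_2)+\nu_2 .
\end{aligned}
\end{equation}
Consequently,
\begin{equation}\label{eq:cross}
\Delta(H_2m_1-H_1m_2)=(\Delta_2-\Delta_1)m_1m_2+n\ell_{12}(m_1-m_2)+m_1\nu_2-m_2\nu_1 .
\end{equation}

\textbf{Step 2: a large degree gap.} Let $u\le U$. In this step constants may depend on $U$. By \eqref{eq:q}, $d/u\le C$ and all $y_i\le1-c'$, so $g'\ge c'$. With \eqref{eq:gap}, this gives $|H_1-H_2|\le C|m_1-m_2|+C\Delta^{-1/2}$. Since $|m_k-1|\le|m_1-m_2|$, \eqref{eq:H} implies w.h.p.
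\[
|\Delta_1-\Delta_2|\le C\Delta|m_1-m_2|+C\sqrt\Delta .
\]
Under the hypothesis of (i.a), we get $|m_1-m_2|\ge c'|\Delta_1-\Delta_2|/\Delta$. By \eqref{eq:l2}, Lemma~\ref{lem:km} applies with $\bv^0=P\bv$ and $\delta=C\sqrt\Delta/|\Delta_1-\Delta_2|$. This proves (i.a).

\textbf{Step 3: a small degree gap.} In both (i.b) and (ii.a),
\[
n\ell_{12}=\omega(\sqrt\Delta),\qquad\Lambda:=\frac{|\Delta_1-\Delta_2|\sqrt\Delta}{n\ell_{12}}=O(1).
\]
Name the communities so that $H_1\ge H_2$. Then $m_1-m_2\ge-e_1$. Since $g(t)/t$ is decreasing, $H_2m_1\le H_2g(H_1)\le H_1g(H_2)=H_1(m_2+e_2)$. Inserting this in \eqref{eq:cross},
\[
-e_1\le m_1-m_2\le C\,\frac{|\Delta_1-\Delta_2|+\Delta e_2+O_{\PP}(1)}{n\ell_{12}} .
\]
The first bound in \eqref{eq:gap} gives $m_1-m_2=o_{\PP}(1)$. So $m_k=1+o_{\PP}(1)$, and $H_k\ge c'$ w.h.p.\ by \eqref{eq:q}. The second bound in \eqref{eq:gap} now gives $e_k\le C/\Delta$, and the same display improves to
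\begin{equation}\label{eq:m}
\sqrt\Delta\,|m_1-m_2|\le C\Lambda+o_{\PP}(1).
\end{equation}

\textbf{Step 4: the two communities overlap.} Write $\Delta\bh=\bar A\bv+W\bl+W(\bv-\bl)$. By \eqref{eq:l2} and \eqref{eq:m}, the last term has norm $O(\sqrt n)$ w.h.p. Hence, for all but $o(n)$ agents,
\[
\sqrt\Delta\,h_i=b_{\cC_i}+Z_i+o(1),\qquad Z_i=(W\bl)_i/\sqrt\Delta .
\]
Here $b_k$ is the value of $\bar A\bv/\sqrt\Delta$ on $\V_k$, and $|b_1-b_2|\le C\Lambda+o_{\PP}(1)$ by \eqref{eq:m}.

The $Z_i$ do not depend on $u$. On $\V_k$ they have a common variance $s_k^2\in[c',1]$. By the Berry--Esseen theorem and Lemma~\ref{lem:var}, their empirical distribution function on $\V_k$ is uniformly within $o_{\PP}(1)$ of $\Phi(\cdot/s_k)$, where $\Phi$ is the standard normal distribution function. So the fraction of $\V_k$ with $\sqrt\Delta h_i\le t$ is $\Phi((t-b_k)/s_k)+o_{\PP}(1)$, uniformly in $t$ and $u$.

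Since $g$ is increasing, Algorithm~\ref{alg} returns a cut of this form. As $b_1-b_2$ is bounded, no $t$ makes one fraction close to $0$ and the other close to $1$. This proves (i.b). In the SSBM, $\Lambda=0$ and $s_1=s_2$. The two fractions then agree up to $o_{\PP}(1)$, which proves (ii.a). \qed

\subsection{Proof of (ii.b)}
Let $u\downarrow u_1$. Then $\bv$ tends to the Perron vector with mean one, which we again call $\bv$. Relations \eqref{eq:l2} and \eqref{eq:cross} pass to the limit. Here $\Delta$ and $\lambda_{\max}=\lambda_{\max}(A)$ are $\Theta(n)$, so $\|\bv-P\bv\|\le C$. By Lemma~\ref{lem:km} and continuity, it suffices to show that $\sqrt n|m_1-m_2|\to\infty$ in probability.

Fix $M$ and consider the event $|m_1-m_2|\le M/\sqrt n$. The left side of \eqref{eq:cross} vanishes for an eigenvector, and $\sqrt n\,\ld\to0$. On this event, therefore,
\[
\tfrac2n\bs^\tp W\bv=\nu_1-\nu_2=o_{\PP}(1).
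\]
Also $\|\bv-\bl\|=O(1)$, $\|PW\bl\|=O_{\PP}(\sqrt n)$, and $\bv-P\bv=(I-P)W\bv/\lambda_{\max}$. Hence
\[
\bv=\bl+\tfrac12(m_1-m_2)\bs+W\bl/\lambda_{\max}+\mathbf r,\qquad\|\mathbf r\|=O_{\PP}(n^{-1/2}).
\]
We have $\bs^\tp W\bs=O_{\PP}(n)$. The sum $\bs^\tp W^2\bl=\sum_i(W\bs)_i(W\bl)_i$ has mean zero by symmetry, and variance $O(n^3)$ by Lemma~\ref{lem:var}. Thus $\bs^\tp W\bv=\bs^\tp W\bl+O_{\PP}(\sqrt n)$, and $\bs^\tp W\bl=o_{\PP}(n)$ on the event.

But $\bs^\tp W\bl$ is twice the difference between the numbers of edges inside $\V_1$ and inside $\V_2$. So $\bs^\tp W\bl/n$ has a nondegenerate normal limit, and the probability of the event tends to zero. \qed

\subsection{Proof of (iii)}
Constants may now depend on $u$. By \eqref{eq:W}, $\lambda_{\max}(A)/\Delta\to\lambda_{\max}(B)$, so $u>u_1$ w.h.p. Existence and uniqueness of $\bm\mu$ follow as in Proposition~\ref{prop:branch}. We have $\mu_1>\mu_2$, since otherwise $q(\mu_1)\ge1>\kappa_2/\kappa_1\ge q(\mu_2)$, contrary to the monotonicity of $q$.

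\textbf{Step 1: the community means.} Put $\mathbf m=(m_1,m_2)^\tp$. By \eqref{eq:H}, $H_k=(B\mathbf m)_k+o_{\PP}(1)$. The entries $y_i$ are bounded away from $1$. Averaging $p(y_i)=\bar yh_i$ over $\V_k$ and using \eqref{eq:l2} gives $p(\bar y\mathbf m)=B\bar y\mathbf m+o_{\PP}(1)$. So the only possible limit points of $\bar y\mathbf m$ are $\bo$ and $\bm\mu$.

Averaging $h_i=q(y_i)v_i$ gives $H_k=q(0)m_k+O(\bar y)$. If $\bar y\to0$ along a subsequence, then $B$ has a nonnegative eigenvector with eigenvalue $q(0)<\lambda_{\max}(B)$. This contradicts the Perron--Frobenius theorem. Hence $\|\by-\bv^0\|=o(\sqrt n)$ w.h.p., where $v_i^0=\mu_{\cC_i}$.

\textbf{Step 2: individual agents.} We have $\by=G(\bar A\by/\Delta+W\by/\Delta)$, and $\bar A\by$ is constant on each community. Lemma~\ref{lem:loo} with $\lambda=\Delta$, $K$ large, and $\eps$ arbitrarily small gives $\|W(\by-\bv^0)\|_\infty=o(\log n)$ w.h.p. By Step~1, $\|A\by-A\bv^0\|_\infty=o(\log n)$ as well.

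By Lemma~\ref{lem:km}, the entries of $\by$ are cut at $(\mu_1+\mu_2)/2+o(1)$. By \eqref{eq:eq}, the algorithm therefore compares $(A\bv^0)_i/\log n+o(1)$ with $t^*$. For $i\in\V_k$,
\[
\frac{\log\EE e^{s(A\bv^0)_i}}{\log n}\to\sum_l\theta_{kl}\pi_l(e^{s\mu_l}-1).
\]
Let $J_k(t)$ be the Legendre transform of this limit. It is convex, continuous on $t>0$, and zero only at $\kappa_1p(\mu_k)$. The value $t^*$ lies strictly between these two zeros.

By the G\"artner--Ellis theorem, for $t$ near $t^*$, the expected number of $i\in\V_k$ with $(A\bv^0)_i/\log n$ on the wrong side of $t$ is $n^{1-J_k(t)+o(1)}$. This count is zero w.h.p.\ if its mean tends to zero. By Lemma~\ref{lem:var}, it is asymptotic to its mean if the mean diverges. Letting $t\to t^*$ from both sides proves the two claims on recovery.

\textbf{Step 3: large attention.} Since $q(\mu_2)\ge\kappa_2/\kappa_1$, both $\mu_k$ tend to $1$ as $u\to\infty$. The midpoint $\bar\mu=(\mu_1+\mu_2)/2$ satisfies $1-\bar\mu\ge(1-\mu_2)/2$, so $\artanh\bar\mu-\artanh\mu_2\le\log2$. Thus $0<t^*-\kappa_1p(\mu_2)\le\kappa_1(d/u)\log2$. The supremum defining $J_2(t^*)$ is over $s\ge0$, and $e^x-1\ge x+x^2/2$ for $x\ge0$. Therefore
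\[
J(u)\le J_2(t^*)\le\frac{(t^*-\kappa_1p(\mu_2))^2}{2\sum_l\theta_{2l}\pi_l\mu_l^2}=O(u^{-2}).
\]
This completes the proof. \qed

\subsection{Proof of (iv)}
Put $r=\sqrt{n_1/n_2}\to\infty$. The hypotheses give $\Delta_1\sim\ell_{11}n_1=\omega(\log n)$, $\Delta\sim\ell_{12}n_1=\Theta(r\Delta_1)$, and $\lambda_{\max}(\EE A)=O(\Delta_1)$. Hence $\bar u_1\to d/\alpha$, and $u$ stays in a compact subset of $(d/\alpha,\infty)$. W.h.p.\ the graph is connected. By the Chernoff bound, w.h.p.\ every $i\in\V_k$ has $(1+o(1))\Delta_k$ neighbors in $\V_1$ and $o(\Delta_k)$ neighbors in $\V_2$.

Since $q(0)<0$, the function $q$ has a root $s_0\in(0,1)$. Let $g$ be the inverse of $p$ on $[s_0,1)$. It is bi-Lipschitz on $[0,2]$, uniformly in $u$, and $y_i=g((A\by)_i/\Delta)$.

On $\V_1$ the argument of $g$ is $O(1/r)$, so $y_i=s_0+o(1)$. Consequently $(A\by)_i=(s_0+o(1))\Delta_k$ on $\V_k$, for both $k$. Uniformly in $i$ and $u$,
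\[
y_i=g(s_0\Delta_1/\Delta)+o(1/r)\ \text{ on }\V_1,\qquad y_i=g(s_0)+o(1)\ \text{ on }\V_2 .
\]
The two main terms differ by at least a constant. The squared errors sum to $o(n_1/r^2+n_2)=o(n_2)$. Lemma~\ref{lem:km} with $\delta=o(1)$ places the cut within $o(1)$ of the midpoint, so every agent is labeled correctly. \qed

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}
Put $\lambda=n(\ld-\ls)/2\le\Delta$ and $\rho=\lambda^2/\Delta=\Theta(\cI)$. Then $w=o(\lambda)$ and
\begin{equation}\label{eq:Abar}
\bar A=\frac{\Delta_1}n\bl\bl^\tp-\frac\lambda n\bs\bs^\tp .
\end{equation}
The normalized margin of agent $i$ is $X_i=-\sigma_i(A\bs)_i/\lambda=1-\sigma_i(W\bs)_i/\lambda$. Every $Y_i=\lambda X_i$ is distributed as a difference $\Bin(n/2,\ld)-\Bin(n/2-1,\ls)$ of independent variables.

\subsection{Proof of (i)}
Step~1 describes the margins. Steps~2 and~3 bound the error at all firm equilibria, for all $u$ at once. Step~4 counts the equilibria.

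\textbf{Step 1: margins.}
\begin{lem}\label{lem:margin}
(a) For each $\zeta>0$ there is $\eps\in(0,1)$ such that $\PP\{X_i\le5\eps\}\le e^{-(1-\zeta)\cI}$ for large $n$.
(b) For each fixed $\eps>0$, w.h.p.\ there is a bijection $i\mapsto i'$ from $\V_1$ to $\V_2$ with $|X_i-X_{i'}|\le\eps$ for all $i\in\V_1$.
\end{lem}
\begin{proof}
(a) Fix $a\in(0,1/2)$ and put $\ell'=\max\{\ls,a\ld\}$. Let $\cI'$ be $\cI$ with $\ell'$ in place of $\ls$. If $\ell'\ne\ls$, then $\cI=\Theta(n\ld)$, and the argument of the logarithm, which is at least $c$, grows by at most $\sqrt a\,\ld$. So $\cI'\ge(1-C\sqrt a)\cI$ in all cases.

The variable $Y_i$ stochastically dominates $Y'=\Bin(n/2,\ld)-\Bin(n/2,\ell')$. For $\vartheta=\frac12\log\frac{\ld(1-\ell')}{\ell'(1-\ld)}$ we have $\EE e^{-\vartheta Y'}=e^{-\cI'}$ and $\vartheta\lambda\le C\rho/a$. Hence $\PP\{X_i\le5\eps\}\le\exp(-\cI'+C\eps\rho/a)$. Choose first $a$ and then $\eps$ small.

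(b) Put $b=\lfloor\eps\lambda/2\rfloor$, $k_j=\lfloor\lambda-b/2\rfloor+jb$, and $F_j=\PP\{Y_i\le k_j\}$ for $j\in\mathbb Z$. Since $\EE Y_i=\lambda+O(1)$ and $\Var Y_i\le\Delta=o(b^2)$, we have $F_0\to0$ and $F_1\to1$. The law of $Y_i$ is a convolution of log-concave laws, so both of its tail functions are log-concave. Thus, for some positive $\delta=o(1)$,
\[
F_j\le\delta F_{j+1}\quad(j\le0),\qquad1-F_{j+1}\le\delta(1-F_j)\quad(j\ge0).
\]
Let $N_l(j)$ count the $i\in\V_l$ with $Y_i\le k_j$. For $j\le0$,
\[
\PP\{N_1(j)>N_2(j+1)\}\le\min\{nF_j,\ C/(nF_{j+1})\}.
\]
The first bound is Markov's inequality. The second is Chebyshev's, because $N_2(j+1)-N_1(j)$ has mean at least $nF_{j+1}/4$ and, by Lemma~\ref{lem:var}, variance at most $2nF_{j+1}$.

Use the first bound when $nF_j\le\sqrt\delta$. Otherwise $nF_{j+1}\ge\delta^{-1/2}$, and we use the second. Both sums are geometric, with total $O(\sqrt\delta)$. For $j\ge1$, apply the same argument to the complementary counts. So w.h.p.\ $N_1(j)\le N_2(j+1)$ for all $j$, and likewise with the communities exchanged. Matching the agents in increasing order of $Y_i$ gives $|Y_i-Y_{i'}|\le2b\le\eps\lambda$.
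\end{proof}

\textbf{Step 2: firm equilibria are aligned with $\bs$.} Assume \eqref{eq:W}, and let $\by$ be a firm equilibrium for any $u$. All $o(\cdot)$ terms in this step depend only on $w/\lambda$. Put $m=\bs^\tp\by/n$. By \eqref{eq:eq} and \eqref{eq:Abar},
\[
2w\|\by\|^2\le\Delta\sum_iq(y_i)y_i^2=-\by^\tp A\by\le\lambda nm^2+w\|\by\|^2 .
\]
So $m\ne0$, and $\bv=\by/m$ satisfies $\|\bv\|^2\le n\lambda/w$. The vector $\bxi=W\bv/\lambda$ then satisfies $\|\bxi\|^2\le nw/\lambda=o(n)$. Define
\[
f(t)=\frac{G(\lambda mt/\Delta)}m,\qquad\chi=\frac{\Delta_1\bl^\tp\bv}{n\lambda},\qquad z_i=\sigma_iv_i .
\]
The equilibrium equation becomes
\begin{equation}\label{eq:z}
z_i=f(t_i),\qquad t_i:=-\sigma_i(A\bv)_i/\lambda=1-\sigma_i\chi-\sigma_i\xi_i .
\end{equation}
The function $f$ is odd, strictly increasing, and $L$-Lipschitz with $L=\lambda/(2w)$. Also $f(t)/t$ is nonincreasing for $t>0$. Checking the cases $t\ge a$, $0\le t<a$, and $t<0$ gives
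\[
|f(t)-f(a)|\le2f(a)|t-a|/a\qquad(a>0,\ t\in\RR).
\]
We treat the case $\chi\ge0$. For $\chi<0$ the two communities exchange roles. Thus
\begin{equation}\label{eq:bal}
\sum_{i\in\V_1}z_i\ge\sum_{i\in\V_2}z_i .
\end{equation}
Put $F=f(1+\chi)$. On $\V_2$ we have $|z_i-F|\le2F|\xi_i|$. So both sums in \eqref{eq:bal} are at least $(1-o(1))Fn/2$. On $\V_1$ we have $|z_i|\le f(1+\chi+|\xi_i|)\le F(1+|\xi_i|)$, so $\sum_{\V_1}z_i^2\le(1+o(1))F^2n/2$. Expanding the square gives $\sum_{\V_1}(z_i-F)^2=o(F^2n)$. The $z_i$ have mean one, and therefore
\begin{equation}\label{eq:align}
F=1+o(1),\qquad\|\bv-\bs\|=o(\sqrt n).
\end{equation}
In particular $t_i>0$ for most $i\in\V_1$, which forces $\chi\le1+o(1)$. For fixed $\eps\in(0,1)$ and large $n$,
\begin{equation}\label{eq:feps}
\eps/3\le\eps F/(1+\chi)\le f(\eps)\le F\le2 .
\end{equation}
By Lemma~\ref{lem:km}, $k$-means cuts $\bv$ at $o(1)$. A mislabeled agent thus has $z_i\le o(1)$, and every agent with $t_i\ge\eps$ is labeled correctly.

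\textbf{Step 3: counting errors.} Fix $\zeta>0$, take $\eps$ from Lemma~\ref{lem:margin}(a), and fix $K$ with $K\rho\ge2\cI$. The functions $f_1(t)=f(1-\chi-t)$ and $f_2(t)=f(-1-\chi-t)$ are bounded in modulus by $F(1+|t|)$, so they belong to $\mathcal F$. Moreover $v_i=f_{\cC_i}(\xi_i)$. By \eqref{eq:align}, Lemma~\ref{lem:loo} applies with $\bv^0=\bs$. Hence w.h.p., for every firm equilibrium, there are $r_i\ge0$ with
\begin{equation}\label{eq:t}
|t_i-X_i+\sigma_i\chi|\le\eps+r_i,\qquad\|\mathbf r\|\le\sqrt ne^{-K\rho}.
\end{equation}
Consider an agent with $X_i>5\eps$. If $i\in\V_2$ or $\chi\le2\eps$, then $t_i\ge2\eps-r_i$. The agent can then be mislabeled only if $r_i>\eps$, which holds for at most $ne^{-2K\rho}/\eps^2$ agents.

It remains to consider $\V_1$ when $\chi>2\eps$. With the bijection of Lemma~\ref{lem:margin}(b), \eqref{eq:t} gives
\begin{equation}\label{eq:match}
t_i\le X_i-\eps+r_i,\qquad t_{i'}\ge X_i-r_{i'}\qquad(i\in\V_1).
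\end{equation}
The numbers $f(X_i)+Lr_i-z_i$ are thus nonnegative, and $f(X_i)\le z_{i'}+Lr_{i'}$. By \eqref{eq:bal},
\[
\sum_{i\in\V_1}\big(f(X_i)+Lr_i-z_i\big)\le\sum_{\V_2}z_i-\sum_{\V_1}z_i+L\sum_{\V}r_i\le Lne^{-K\rho}.
\]
By \eqref{eq:feps}, a mislabeled agent with $X_i>5\eps$ contributes at least $\eps/4$ to this sum. Since $L=O(\sqrt\rho)$, in all cases
\[
n\Err\le\#\{i:X_i\le5\eps\}+ne^{-\cI}.
\]
By Lemma~\ref{lem:margin}(a) and Markov's inequality, the right side is at most $ne^{-(1-2\zeta)\cI}$ w.h.p. Letting $\zeta\to0$ slowly gives $\Err\le e^{-(1-o(1))\cI}$ at all firm equilibria simultaneously.

\textbf{Step 4: stability and the number of equilibria.} This step adapts a classical comparison and degree argument~\cite{am}; see also~\cite{fa}. At an equilibrium, the Jacobian of $\by-T(\by)$ is
\[
\frac u{d\Delta}\diag(1-y_i^2)\,Q,\qquad Q=\Delta\diag(p'(y_i))+A .
\]
Its eigenvalues are real and have the same signs as those of $Q$.

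Let $\by$ be firm, and put $Q_0=\Delta\diag(q(y_i))+A$. By \eqref{eq:Abar}, $Q_0\succeq wI-\frac\lambda n\bs\bs^\tp$, so $Q_0$ has at most one nonpositive eigenvalue. Since $Q_0\by=\bo$, the matrix $Q_0$ is positive semidefinite with kernel spanned by $\by$. The difference $Q-Q_0=\Delta\diag(y_iq'(y_i))$ is positive semidefinite, and its quadratic form is positive at $\by$. Hence $Q\succ0$. So the Jacobian of the dynamics at a firm equilibrium has only negative eigenvalues.

We have $-\lambda_{\min}(A)\ge\lambda-w>2w$, so $u_2<u^\dagger$. Let $u\in(u_2,u^\dagger]$. Then $q\ge q(0)\ge\tau$, so every nonzero equilibrium is firm and has index $+1$. At the origin, $Q=\Delta q(0)I+A$ has one negative and $n-1$ positive eigenvalues, so the index is $-1$. The Brouwer degree of $\by-T(\by)$ on $(-2,2)^n$ is one. There are therefore exactly two nonzero equilibria, and they are opposite because $T$ is odd.

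Every trajectory eventually stays in a compact subset of $(-1,1)^n$. There the function $\sum_i\int_0^{y_i}p(s)\,ds-\frac\gamma2\by^\tp A\by$ decreases strictly away from equilibria, since its $i$th partial derivative has the sign of $y_i-T_i(\by)$. By LaSalle's principle, each trajectory converges to one of the three equilibria. The stable manifold of the origin has codimension one, and hence measure zero. \qed

\subsection{Proof of (ii)}
\textbf{Step 1: firmness improves itself.} Choose $\zeta$ so small that $ne^{-(1-\zeta)\cI}\to0$, and take $\eps$ and $K$ as above. Then w.h.p.\ $X_i>5\eps$ for all $i$, and $\|\mathbf r\|=o(1)$ in \eqref{eq:t}.

Consider any firm equilibrium. If $\chi>2\eps$, then \eqref{eq:match} gives $z_i<z_{i'}$ for all $i\in\V_1$, contradicting \eqref{eq:bal}. So $\chi\le2\eps$, and \eqref{eq:t} gives $t_i\ge\eps$ for all $i$. Hence $\Err=0$. Moreover, by \eqref{eq:eq}, \eqref{eq:z}, and \eqref{eq:feps}, for large $n$,
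\begin{equation}\label{eq:strict}
q(y_i)=\frac\lambda\Delta\,\frac{t_i}{f(t_i)}\ge\frac\lambda\Delta\,\frac\eps{f(\eps)}\ge\frac{\eps\lambda}{2\Delta}\ge2\tau .
\end{equation}

\textbf{Step 2: continuation.} Let $\Gamma$ be the set of pairs $(u,\by)$ with $u>u_2$ and $\by$ a firm equilibrium. The Jacobian is invertible on $\Gamma$. By \eqref{eq:strict}, equilibria near a point of $\Gamma$ are again firm. By the implicit function theorem, $\Gamma$ is locally the graph of a smooth function of $u$.

The projection $\Gamma\to(u_2,\infty)$ is also proper. Indeed, $\by$ is bounded, and a limit $(u,\by)$ of points of $\Gamma$ with $u\in(u_2,\infty)$ is an equilibrium with all $q(y_i)\ge\tau$. If $\by=\bo$, then $u\le u^\dagger$. The origin is nondegenerate for such $u$, so it is not a limit of nonzero equilibria. Thus $(u,\by)\in\Gamma$.

The projection is therefore a covering of an interval, and by part~(i) it has two sheets. So $\Gamma$ consists of two smooth opposite curves over $(u_2,\infty)$. By Proposition~\ref{prop:branch}, they emerge from the origin at $u_2$. All their points are firm, so the Jacobian has only negative eigenvalues and $\Err=0$ along them. \qed

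\end{document}
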